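# Localized Diffusion Models Collapse to the Majority Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localized diffusion model computes each component of the score from a window around that coordinate. We determine what such a model generates when the data have two modes and training is perfect. The target is a mixture of two strongly log-concave Markov random fields with different constant means, on a lattice of dimension at least two. The localization error per coordinate vanishes as the window grows. Nevertheless, we prove that on a domain many windows wide, the probability flow sampler returns a sample of the heavier component with probability close to one. This holds for all unequal weights, however close. For the stochastic sampler, we prove the same when the smaller weight is below a constant depending only on the lattice dimension. The cause is a coarsening dynamics created by overlapping windows, which does not depend on the components. Giving the score one global average as an extra input makes the total localization error vanish.

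## 1 Introduction

Diffusion models [1] generate data by integrating a reverse-time equation driven by the score of the noised target. One of their attractions is mode coverage: with an accurate score, each component of a mixture appears with its correct weight [2, 3].

In high dimensions, learning the score requires structure. Gottwald, Liu, Marzouk, Reich and Tong [4] introduced *localized diffusion models*, whose $j$-th score component depends only on the coordinates within distance $r$ of $j$. For strongly log-concave graphical models, they proved that the resulting error decays exponentially in $r$, and they asked what happens beyond log-concavity. Their guarantee for mixtures assumes an oracle for the posterior weights. With purely local inputs, their time series experiments produced *chimeras*, that is, samples assembled from pieces of different modes.

One might expect this to be the whole price of localization: global coherence is lost, while local statistics are kept. The optimal localized score is the score of a window marginal, and that marginal has the correct weights.

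We show that the opposite happens in spatial dimension two and higher. The samples are globally coherent, and even their single-site marginals are wrong. If the weights are $0.51$ and $0.49$, the deterministic sampler returns a sample of the first component with probability close to one. There is no statistical or discretization error, the initialization error vanishes, and the window covers a fixed fraction of the domain. The failure shows neither in the quality of an individual sample nor in the loss per coordinate.

The mechanism is as follows. A window of $n$ sites identifies the mode when the signal-to-noise ratio is of order $1/n$. A time of order $\log n$ then remains, during which each site follows the majority in the recent history of its window. We prove that this dynamics ends in consensus or in flat stripes, and that on a large domain any bias selects consensus.

Section 2 describes the model. Section 3 states the main theorem and the steps of its proof. The appendices contain the proofs.

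### 1.1 Related work

#### 1.1.1 Analysis of local diffusion models

Kamb and Ganguli [5] showed that optimal local scores generate mosaics of training patches. Ambrogioni [6] and Neogi and Iqbal [7] studied two equally weighted constant images, and described the onset of domains through linearization and field theory. These works are the closest to our mechanism. The breakdown of local denoising near a phase transition is studied in [8, 9]. Xi [10] controls local marginals under a quasi-locality assumption on the reverse process. To our knowledge, no earlier work identifies the limiting output of a localized sampler on a mixture, or proves that localization removes a mode.

#### 1.1.2 Coarsening and sharp thresholds

Our limit equation is related to the threshold dynamics of Merriman, Bence and Osher [11]. Lemma B.2 is an analogue of the avoidance principle for curvature flow. For zero-temperature Glauber dynamics, Fontes, Schonmann and Sidoravicius [12] proved that a large initial majority wins. Morris [13] showed that the required density tends to the conjectured value $1/2$ as the dimension grows. Our treatment of the stochastic sampler follows the multiscale strategy of [12].

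For the deterministic sampler, we reach $1/2$ in each fixed dimension by a sharp threshold argument. The general Gaussian bound [14] is too weak for this. We use the hypercontractivity for global functions of Keevash, Lifshitz, Long and Minzer [15], and a local modification in the spirit of Aizenman and Grimmett [16].

### 1.2 Notation

- **Sets.** $B$ is the closed unit $\ell_1$-ball in $\mathbb R^\nu$, and $U$ is uniformly distributed on $B$. Distances in the continuum are Euclidean.
- **Averages.** We write $Kf(x)=\mathbb E f(x+U)$.
- **Constants.** $C,c>0$ may change from line to line and never depend on $r$. In Appendices B and C they depend only on $\nu$.

## 2 Localized diffusion models for mixtures

### 2.1 Diffusion models

Let $\alpha_t=e^{-t}$ and $\sigma_t^2=1-\alpha_t^2$. Let $p_t$ be the law of $\alpha_tX+\sigma_tZ$, where $X\sim p_0$ and $Z$ is an independent standard Gaussian. Given a score model $s$, we consider the sampler

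$$
dY=\big(Y+(1+\gamma)\,s(Y,\overline T-t)\big)\,dt+\sqrt{2\gamma}\,dW,\qquad Y(0)\sim\mathsf N(0,I), \tag{1}
$$

stopped at time $\overline T-\underline T$. The choice $\gamma=0$ is the probability flow ODE, and $\gamma=1$ is the reverse SDE used in [4]. With the exact score and initial law $p_{\overline T}$, both have marginals $p_{\overline T-t}$ [1].

### 2.2 Mixtures of localized distributions

Fix integers $\nu\ge2$ and $\ell\ge10$. Let $\mathsf V=(\mathbb Z/\ell r\mathbb Z)^\nu$ carry the nearest-neighbor graph, with distance $\mathsf d$. Put

$$
\mathcal N_j=\{i:\mathsf d(i,j)\le r\},\qquad n=|\mathcal N_j|,\qquad D=|\mathsf V|.
$$

Thus $\ell$ is the width of the domain in units of the localization radius. We let $r\to\infty$ with $\ell$ fixed.

**Assumption 2.1.** The target is $p_0=(1-w)p^++wp^-$, with $0<w<1/2$ fixed. There are constants $0<m\le M$, independent of $r$, such that:

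1. $\partial_i\partial_j\log p^\pm=0$ whenever $\mathsf d(i,j)>1$, and $mI\preceq-\nabla^2\log p^\pm\preceq MI$.
2. Every coordinate has mean $\mu_\pm$ under $p^\pm$, where $|\mu_\pm|\le M$ and $|\mu_+-\mu_-|\ge m$.

The stopping parameter $\underline T>0$ is fixed. The horizon satisfies $De^{-2\overline T}\to0$ and $\overline T\le D$.

The first condition is the assumption made on each component in [4]. The condition on $\overline T$ makes the total initialization error vanish. Write

$$
h=\tfrac12\log\tfrac{1-w}{w}>0,\qquad \mu=\tfrac12(\mu_+-\mu_-),\qquad \bar\mu=\tfrac12(\mu_++\mu_-).
$$

Replacing $x$ by $-x$ if necessary, we assume $\mu>0$.

### 2.3 Localized score function

Let $\pi_t^{A}$ and $\pi_t^{\pm,A}$ be the marginals of $p_t$ and $p_t^\pm$ on $A\subseteq\mathsf V$. By [4, Proposition 3.3], the population minimizer of the localized score matching loss is

$$
s_j^*(y,t)=\partial_j\log\pi_t^{\mathcal N_j}(y_{\mathcal N_j}).
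$$

It is the best $L^2(p_t)$ approximation of $\partial_j\log p_t$ by a function of $y_{\mathcal N_j}$. Let $s_j^{**}$ be the best approximation by a function of $y_{\mathcal N_j}$ and the global average $D^{-1}\sum_iy_i$. Define

$$
\mathcal E(s)=\int_{\underline T}^{\overline T}\|s(\cdot,t)-\nabla\log p_t\|_{L^2(p_t)}^2\,dt .
$$

**Proposition 2.2.** *Under Assumption 2.1, $\mathcal E(s^*)/D\le C/n$, and $\mathcal E(s^{**})\to0$ as $r\to\infty$.*

See Appendix A.2 for the proof. The first bound says that $s^*$ is asymptotically exact per coordinate. By the Girsanov bound [2], the second says that the SDE driven by $s^{**}$ has vanishing KL error. This justifies, without an oracle, the extra input used in the experiments of [4].

## 3 Mode collapse

### 3.1 Main result

**Theorem 3.1.** *There is $w_*=w_*(\nu)>0$ with the following property. Let Assumption 2.1 hold, and suppose that either*

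- *(a) $\gamma=0$ and $w<1/2$, or*
- *(b) $\gamma=1$ and $w<w_*$.*

*Let $\widehat Y$ be the output of (1) with the score $s^*$. For every $\ell\ge\ell_0(\nu,w)$, one can couple $\widehat Y$ with a sample $Y^+\sim p^+_{\underline T}$ of the majority component so that*

$$
\limsup_{r\to\infty}\ \mathbb P\big(\|\widehat Y-Y^+\|_\infty>n^{-1/3}\big)\le\exp\big(-(\log\ell)^{1/3}\big).
$$

The theorem follows from Proposition 3.2 and Theorems 3.5 and 3.6 below.

**Remark.** (1) Classify a sample by its spatial average. Under $p_{\underline T}$, the minority class has probability $w+o(1)$. Under the model, its limiting probability is at most $\exp(-(\log\ell)^{1/3})$. Neither this bound nor $\ell_0$ depends on $p^\pm$.

(2) The overlap of the windows is responsible. If the neighborhoods were the blocks of a partition, the sampler would factorize. Each block would then be drawn from its correct marginal, with the correct weights.

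### 3.2 The limit equation

Let $\mathbb T=(\mathbb R/\ell\mathbb Z)^\nu$, let $\mathcal W$ be white noise on $\mathbb T$, and put

$$
\xi(x)=|B|^{-1/2}\,\mathcal W(x+B).
$$

This Gaussian field has unit variance, and $\mathbb E|\xi(x)-\xi(y)|^2\le C|x-y|$. We use its continuous version. Let $\Xi(\theta)$ be a Brownian motion in $C(\mathbb T)$ such that $\Xi(1)$ has the law of $\xi$. Set $\xi_\rho=\xi$ if $\gamma=0$, and $\xi_\rho=\Xi(\rho^2)/\rho$ if $\gamma=1$. Consider

$$
u=h+\rho\,\xi_\rho+\rho^2Ka,\qquad a(\rho)=\rho^{-1-\gamma}\int_0^\rho\tanh u(\rho')\,d(\rho'^{\,1+\gamma}). \tag{2}
$$

This Lipschitz Volterra equation has a unique solution. The variable $\rho$ corresponds to $\mu\alpha_t\sqrt n$, and $2u$ to the posterior log-odds computed by a window. We say that *consensus* occurs if $a(\rho)\to1$ uniformly on $\mathbb T$ as $\rho\to\infty$.

**Proposition 3.2.** *Under Assumption 2.1, for $\gamma\in\{0,1\}$, there is a coupling with*

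$$
\liminf_{r\to\infty}\ \mathbb P\big(\|\widehat Y-Y^+\|_\infty\le n^{-1/3}\big)\ge\mathbb P(\text{consensus}).
$$

See Appendix A.3 for the proof. The components $p^\pm$ do not appear in (2).

### 3.3 The deterministic sampler

For $\gamma=0$, write $u=h+\rho\zeta^h$. Then $\partial_\rho\zeta^h=K\tanh(h+\rho\zeta^h)$ and $\zeta^h(0)=\xi$. We compare this with the unbiased flow $\zeta[\phi]$, defined for $\phi\in C(\mathbb T)$ by

$$
\partial_\rho\zeta=K\tanh(\rho\zeta),\qquad\zeta(0)=\phi. \tag{3}
$$

The map $\phi\mapsto\zeta[\phi]$ is odd, preserves order, and commutes with translations. Let $\mathcal C$ be the set of $\phi$ for which $\zeta[\phi]$ is positive everywhere at some time. Such a solution stays positive. The set $\mathcal C$ is open and increasing.

We first classify the long-time behavior. Hyperplanes are taken in $\mathbb R^\nu$, with functions extended periodically.

**Proposition 3.3.** *For every $\phi\in C(\mathbb T)$ and $\epsilon\in(0,1]$, at least one of the following holds:*

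1. *$\phi+\epsilon\in\mathcal C$.*
2. *$\phi-\epsilon\in-\mathcal C$.*
3. *There are two hyperplanes such that, for all large $\rho$, $\zeta[\phi]$ is positive on one and negative on the other.*

Positive stripes in two different directions leave no room for a negative stripe. Together with positive association, this gives the next bound.

**Proposition 3.4.** *There is $c_\nu>0$ such that $\mathbb P(\xi+\epsilon\in\mathcal C)\ge c_\nu$ for all $\epsilon>0$ and all $\ell$.*

See Appendix B.2 for both proofs. Proposition 3.4 is where part (a) uses $\nu\ge2$. In one dimension all stripes are parallel, which is consistent with the chimeras observed in [4].

**Theorem 3.5.** *If $\gamma=0$, $h>0$ and $\ell\ge\ell_0(\nu,h)$, then consensus fails with probability at most $\exp(-(\log\ell)^{1/3})$.*

See Appendices B.3 and B.4 for the proof. The bias $h$ provides only a uniform shift of $\xi$ of order $(\log\ell)^{-1/2}$. This is exactly the threshold width that a general translation-invariant Gaussian event can have, as the maximum of $\xi$ shows. We therefore prove that extreme values of $\xi$ have no special power: their effect can be reproduced by a much more likely perturbation.

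### 3.4 The stochastic sampler

**Theorem 3.6.** *There is $h_*(\nu)$ such that, for $\gamma=1$ and $h\ge h_*$, consensus fails with probability at most $C\ell^{-\nu}$.*

See Appendix C for the proof.

## 4 Conclusions

On mixtures, a perfectly trained localized diffusion model can replace the data distribution by its heaviest component. For the probability flow, any imbalance suffices. Bounds on the localization error per coordinate therefore cannot, by themselves, extend the guarantees of [4] to the local statistics of multimodal data.

Several questions remain. We expect the threshold $1/2$ for the stochastic sampler too, but have proved only a positive threshold. We give no rate in $r$, and we do not treat domains whose width $\ell$ grows quickly with $r$. Mixtures of three or more components are also open.

## Appendix A. Reduction to the limit equation

We write $\alpha=\alpha_t$, always with $t\ge\underline T$. Recall that $D\le Cn$.

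### A.1 Scores of the components

For $i\in A$, put $g_i^{\pm,A}(y)=y_i+\partial_i\log\pi_t^{\pm,A}(y_A)$.

**Lemma A.1.** *Uniformly in $A$, $i$ and $t$,*

$$
|g_i^{\pm,A}(y)-\alpha\mu_\pm|\le C\alpha^2(1+\|y\|_\infty), \tag{4}
$$

$$
|g_i^{\pm,A}(y)-g_i^{\pm,A}(y')|\le C\alpha^2\|y-y'\|_\infty, \tag{5}
$$

$$
|g_i^{\pm,\mathcal N_i}(y)-g_i^{\pm,\mathsf V}(y)|\le C\alpha^2e^{-cr}(1+\|y\|_\infty). \tag{6}
$$

*Proof.* By Tweedie's formula, $g_i^{\pm,A}=(\alpha\,\mathbb E_qx_i-\alpha^2y_i)/\sigma_t^2$, where

$$
q(x)\propto p^\pm(x)\exp\Big(\sigma_t^{-2}\sum_{k\in A}\big(\alpha y_kx_k-\tfrac12\alpha^2x_k^2\big)\Big).
$$

This density is localized, with Hessian bounds $m$ and $M'=M+\sigma_{\underline T}^{-2}$. By [4, Lemma C.1], the solution of $-\Delta f-\nabla\log q\cdot\nabla f=x_i-\mathbb E_qx_i$ satisfies $\|\partial_kf\|_\infty\le m^{-1}(1-m/M')^{\mathsf d(i,k)}$. Integrating by parts against another density $q'$ of the same form gives

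$$
|\mathbb E_{q'}x_i-\mathbb E_qx_i|\le C\sum_ke^{-c\,\mathsf d(i,k)}\,\mathbb E_{q'}|\partial_k\log(q'/q)| .
$$

Taking $q'=p^\pm$ gives (4). Since coordinate variances are at most $1/m$, it also gives $\mathbb E_q|x_k|\le C(1+\|y\|_\infty)$. Changing $y$ gives (5), and changing $A$ from $\mathcal N_i$ to $\mathsf V$ gives (6). ∎

Each $\pi_t^{\pm,A}$ is $\min(m,1)$-strongly log-concave, so it satisfies a uniform log-Sobolev inequality. Hence $\sum_{i\in A}(y_i-\alpha\mu_\pm)$ is sub-Gaussian under $p_t^\pm$, with variance proxy $C|A|$. By (4), the same inequality gives

$$
\mathrm{KL}\big(\mathsf N(\alpha\mu_\pm\mathbf 1,I)\,\big\|\,\pi_t^{\pm,A}\big)\le C|A|\alpha^4\log n . \tag{7}
$$

Finally, Bayes' formula gives

$$
y_j+s_j^*=\sum_\pm\frac{1\pm\tanh u_j}{2}\,g_j^{\pm,\mathcal N_j},\qquad u_j=h+\frac12\log\frac{\pi_t^{+,\mathcal N_j}}{\pi_t^{-,\mathcal N_j}} . \tag{8}
$$

For the Gaussians in (7), the corresponding half log-odds is

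$$
v^A(y)=h+\alpha\mu\sum_{i\in A}(y_i-\alpha\bar\mu).
$$

### A.2 Proof of Proposition 2.2

Let $\varsigma=\pm1$ be the mixture label, and let $\Delta_A=\|\mathbb E[\varsigma\mid y]-\tanh v^A\|_{L^4(p_t)}$. Jensen's inequality and the sub-Gaussian bound give $\Delta_A\le Ce^{-c|A|\alpha^2}$.

Replace $u_j$ by $v^A$ in (8). By (4) and (6), the resulting function approximates $\partial_j\log p_t$ with squared $L^2(p_t)$ error at most

$$
C\alpha^2(1+\alpha^2\log n)(\Delta_A^2+e^{-cr}).
$$

Take $A=\mathcal N_j$ and integrate against $|dt|=d\alpha/\alpha$. This proves the first claim.

For the second, take $A=\mathsf V$, sum over $j$, and substitute $\theta=D\alpha^2$. At fixed $\theta$, (7) shows that the law of $(\varsigma,y)$ approaches its Gaussian counterpart in total variation. Thus $\Delta_{\mathsf V}\to0$, and dominated convergence applies. ∎

### A.3 Proof of Proposition 3.2

We now let $\widehat Y$ denote the whole trajectory, indexed by the increasing variable $\rho=\mu\alpha\sqrt n$. Its initial value $\rho_0$ tends to zero.

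*Step 1: coupling.* Let $Z$ solve $dZ=-\gamma Z\,dt+\sqrt{2\gamma}\,dW$ with $Z(0)=\widehat Y(0)$. It is standard Gaussian at every time. Let $Y^+$ be the exact reverse process for $p^+$, driven by the same $W$. Since $\mathrm{KL}(p^+_{\overline T}\|\mathsf N(0,I))\le CDe^{-2\overline T}\to0$, we can arrange that $Y^+(0)=Z(0)$ with probability $1-o(1)$.

With probability $1-o(1)$, $\|Z\|_\infty\le\log n$ at all times. By (4) and Gronwall's inequality, $\widehat Y$ and $Y^+$ are then bounded by $C\log n$.

In this range, the first derivatives of $\log\pi_t^{\pm,A}$ in space and time are $O(n^2)$, by (4), (5) and the Fokker–Planck equation. With probability $1-o(1)$, the three processes move by at most $n^{-9}$ per coordinate over time intervals of length $n^{-20}$. Consequently, if a bound on these log-densities fails with superpolynomially small probability at each fixed time and site, then it holds for all times and sites simultaneously, up to $o(1)$, with probability $1-o(1)$.

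*Step 2: the range $\alpha\le n^{-0.4}$.* Let $R^\pm=\log\pi_t^{\pm,\mathcal N_j}-\log\mathsf N(\,\cdot\,;\alpha\mu_\pm\mathbf 1,I)$. Its partial derivatives are bounded by (4). By (7) and the Gaussian $L^q$ Poincaré inequality,

$$
\|R^\pm(Z+\alpha\mu_\pm\mathbf 1)\|_{L^q}\le C_q\sqrt n\,\alpha^2\log n\qquad\text{for every }q<\infty .
$$

Replacing the argument by $\widehat Y=Z+O(\alpha)$ costs $O(n\alpha^3\log n)=o(1)$. By Step 1, $u_j=v^{\mathcal N_j}(\widehat Y)+o(1)$ uniformly.

Define $a_j$ from $u_j$ as in (2), integrating from $\rho_0$. Integrating (1) with the help of (4) and (8) gives

$$
\widehat Y_j=Z_j+\alpha(\bar\mu+\mu a_j)+O(e^{-\overline T}+\alpha^2\log n).
$$

Therefore, with $\xi_j=n^{-1/2}\sum_{i\in\mathcal N_j}Z_i$,

$$
u_j=h+\rho\,\xi_j+\frac{\rho^2}{n}\sum_{i\in\mathcal N_j}a_i+o(1+\rho). \tag{9}
$$

Place site $j$ at $j/r\in\mathbb T$. The covariances of the Gaussian field $\rho\xi_j$ converge to those of $\rho\xi_\rho$, and $\mathbb E|\xi_i-\xi_j|^2\le C\mathsf d(i,j)/r$. Hence the field converges in law, uniformly on bounded ranges of $\rho$. By Gronwall's inequality, the solution of (9) converges to that of (2) on such ranges.

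Fix $\epsilon>0$ and choose $\rho_2$ large. For large $r$, the following hold with probability at least $\mathbb P(\text{consensus})-\epsilon$:

- $\min_ja_j(\rho_2)\ge3/4$;
- $\max_j|\xi_j|\le\rho/8$ for all $\rho\ge\rho_2$.

The second statement follows from Gaussian chaining on unit time intervals. While $\min_ja_j\ge3/4$, (9) gives $u_j\ge\rho^2/2$, so $\tanh u_j>3/4$. Both bounds therefore persist until $\alpha=n^{-0.4}$.

*Step 3: the range $\alpha\ge n^{-0.4}$.* Comparing the window average with $\alpha\bar\mu$ tests $p_t^+$ against $p_t^-$, with both errors at most $e^{-cn\alpha^2}$. Hence

$$
p_t^+(u_j-h\le x)\le(1+e^{2x})e^{-cn\alpha^2}.
$$

By Step 1, with probability $1-o(1)$, $u_j(Y^+)\ge cn\alpha^2$ for all $j$ throughout this range.

Stop at the first time in this range when $\min_ju_j(\widehat Y)\le n^{0.1}$. Apart from the contracting term $-\gamma(\widehat Y-Y^+)$, Lemma A.1 bounds the difference of the two drifts by

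$$
C\alpha^2\|\widehat Y-Y^+\|_\infty+C\alpha(1+\alpha\log n)\Big(\max_j\big(1-\tanh u_j(\widehat Y)\big)+e^{-cr}\Big).
$$

Integrate from the initial time and use Step 2. Until the stopping time, we get $\|\widehat Y-Y^+\|_\infty\le C\rho_2/\sqrt n$. By (4),

$$
|u_j(\widehat Y)-u_j(Y^+)|\le C\rho_2\sqrt n\,\alpha\log n=o(n\alpha^2).
$$

So $u_j(\widehat Y)\ge cn^{0.2}$, and the stopping time is never reached. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix B. Proofs in Section 3.3

### B.1 Two comparison lemmas

We work in space-time $\mathbb T\times\mathbb R$, with time coordinate $\tau=\log\rho$. Let $\Lambda$ be the probability measure with density proportional to $e^\tau$ on $\mathcal O=\operatorname{int}B\times(-\infty,0)$. Call a closed set $E$ *$A$-stable* if

$$
\Lambda(E-p)\ge\tfrac12-Ae^{-\tau}\qquad\text{for all }p=(x,\tau)\in E .
$$

For a given $\delta\in(0,1)$, put

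$$
E[\phi]=\{\zeta[\phi]\ge-\delta\},\qquad G[\phi]=\{\zeta[\phi]\le\delta\}.
$$

Off $E[\phi]$ we have $\tanh(\rho\zeta)\le-1+2e^{-2\rho\delta}$. Integrating (3) gives

$$
\zeta[\phi](p)\le\|\phi\|_\infty+\rho\big(2\Lambda(E[\phi]-p)-1\big)+1/\delta .
$$

Thus $E[\phi]$ is $(\|\phi\|_\infty+1/\delta)$-stable. By symmetry, so is $G[\phi]$.

**Lemma B.1 (separation).** *Let $0<\eta\le\delta^2/4$. Suppose that $\lambda\phi(\cdot-z)\le\phi+\delta$ whenever $|z|\le\eta$ and $|\log\lambda|\le\eta$. Then $\operatorname{dist}(E[\phi],G[\phi+5\delta])\ge\eta$.*

*Proof.* Put $\tilde\zeta(x,\rho)=\lambda\zeta[\phi](x-z,\rho/\lambda)$ and $\zeta'=\zeta[\phi+5\delta]$. Then $\partial_\rho\tilde\zeta=K\tanh(\lambda^{-2}v)$ with $v=\rho\tilde\zeta$. Initially, $\zeta'-\tilde\zeta\ge4\delta$.

Suppose $\zeta'-\tilde\zeta\ge3\delta$ up to some time. Where $|v|\le\rho\delta/\eta$, we have $\lambda^{-2}v\le v+3\rho\delta\le\rho\zeta'$. Elsewhere,

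$$
\tanh(\lambda^{-2}v)-\tanh(\rho\zeta')\le|\tanh(\lambda^{-2}v)-\tanh v|\le2e^{-\rho\delta/\eta}.
$$

The total loss is at most $2\eta/\delta<\delta$, so $\zeta'>\tilde\zeta+3\delta$ at all times. In particular, $\zeta[\phi](x,\rho)\ge-\delta$ implies $\zeta'(x+z,\lambda\rho)>\delta$. ∎

**Lemma B.2 (avoidance).** *There is $C_0=C_0(\nu)$ with the following property. Let $E,G$ be $A$-stable, let $0<\eta\le1$, and let $e^{\tau_1}\ge C_0A/\eta$. If all points of $E$ with time at most $\tau_1$ are at distance at least $\eta$ from $G$, then $E\cap G=\emptyset$.*

*Proof.* Put $d(\tau)=\frac\eta2e^{\tau_1-\tau}$. If the sets meet, there is an earliest $p=(x,\tau)\in E$ with $\tau\ge\tau_1$ and $\operatorname{dist}(p,G)\le d(\tau)$. Choose $z$ with $p+z\in G$ and $|z|\le d(\tau)$.

The sets $E-p$ and $G-p-z$ are disjoint in $\mathcal O$. By stability, they leave $\Lambda$-mass at most $3Ae^{-\tau}$ uncovered. In the cylinder $B\times[-3,-0.1]$, each has mass at least $1/4$. By the choice of $p$, their distance there is at least $d(\tau)/10$.

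Apply the $L^1$ Poincaré inequality on the cylinder to $\min\{1,10\operatorname{dist}(\cdot,E-p)/d(\tau)\}$. It shows that the uncovered mass is at least $c\,d(\tau)$. Hence $\eta e^{\tau_1}\le CA$, which is impossible for large $C_0$. ∎

### B.2 Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* Take $\delta=\epsilon/5$, and suppose the first two alternatives fail. Then $E=E[\phi-\epsilon]$ and $G=G[\phi+\epsilon]$ are nonempty at every time. Uniform continuity and Lemma B.1 give $\eta>0$ with

$$
\operatorname{dist}(E,G[\phi])\ge\eta,\qquad\operatorname{dist}(E[\phi],G)\ge\eta . \tag{10}
$$

*Step 1: a limit.* Let $d\in[\eta,\infty)$ be the lower limit of $\operatorname{dist}(p,G)$ over $p\in E$, as the time of $p$ tends to infinity. Translate back by the times $\tau_k$ of a minimizing sequence, and take local Hausdorff limits along a subsequence. This gives closed sets $E_\infty,G_\infty$. They are $0$-stable, by upper semicontinuity of the measure of closed sets. Their distance is $d$, and it is attained at some $p\in E_\infty$ with time $0$ and $p+z\in G_\infty$. Lift both sets to $\mathbb R^{\nu+1}$.

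*Step 2: the contact is flat.* For $|z'|<d$, the sets $E_\infty+z'$ and $G_\infty$ are disjoint. By continuity of translation in $L^1_{\rm loc}$, their overlap is null also when $|z'|=d$. Stability then forces $E_\infty$ and $G_\infty-z$ to partition $p+\mathcal O$ up to a null set. Consequently, for every $|z'|\le d$,

$$
\mathbf 1_{E_\infty}(y+z-z')\le\mathbf 1_{E_\infty}(y)\qquad\text{for a.e. }y\in p+\mathcal O .
$$

Thus $\mathbf 1_{E_\infty}$ is nonincreasing there in every direction $e$ with $e\cdot z>0$. Since $\mathcal O$ is convex,

$$
E_\infty=\{y:(y-p)\cdot z<\kappa\}\quad\text{a.e. in }p+\mathcal O, \tag{11}
$$

where $\kappa$ is the median of $y\cdot z$ under $\Lambda$.

Let $p'\in p+\mathcal O$ lie on the boundary of this half-space. By closedness, $p'\in E_\infty$ and $p'+z\in G_\infty$, so (11) also holds at $p'$. If the time component of $z$ is positive, then $\kappa<0$. The description at $p$ then puts an open set of points just before $p'$ in $E_\infty$, while the description at $p'$ excludes them. A negative time component gives the reverse contradiction. Hence $z$ is spatial and $\kappa=0$.

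Iterating over such points $p'$ shows that $E_\infty\supseteq\Sigma\times(-\infty,0]$. Here $\Sigma$ is a slab with unit normal $\omega=z/|z|$ and width $b=\max_{y\in B}y\cdot\omega$. Likewise, $G_\infty$ contains a parallel slab of the same width over these times.

*Step 3: the slabs persist.* The density of $U\cdot\omega$ is even and nonincreasing on $[0,b]$. So every interval of length $b$ containing $0$ has probability at least $1/2$. Replace $\Sigma$ by its closure in $\mathbb T$. Then $\Sigma\times[\tau_k-2T,\infty)$ is $e^{\tau_k-2T}$-stable.

Fix $T$ with $e^T\ge2C_0/\eta$. For large $k$, the part of this set up to time $\tau_k-T$ is within $\eta/2$ of $E$. By (10), it is at distance at least $\eta/2$ from $G[\phi]$. Lemma B.2 shows that $\zeta[\phi]>\delta$ on $\Sigma$ at all later times. The same argument gives $\zeta[\phi]<-\delta$ on the other slab. ∎

*Proof of Proposition 3.4.* By monotonicity, we may assume $\epsilon\le1$. Let $\Gamma$ be the group of signed coordinate permutations, and let

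$$
S=\{\pm\omega:|\omega|=1,\ \omega_1\ge\dots\ge\omega_\nu\ge0\}.
$$

The sets $gS$, $g\in\Gamma$, cover the sphere. Since $\nu\ge2$, they have no common point. Let $\mathcal A_g$ be the event that $\zeta[\xi]\ge0$ for all large $\rho$ on some hyperplane with normal in $gS$. These Borel events are increasing, and they have a common probability $q$.

Apply Proposition 3.3 to $\xi$, and use the symmetry $\xi\mapsto-\xi$. This gives

$$
1\le2\,\mathbb P(\xi+\epsilon\in\mathcal C)+|\Gamma|\,q .
$$

On $\bigcap_g\mathcal A_g$, the solution is eventually nonnegative on two nonparallel hyperplanes, and every hyperplane meets one of them. Apply Proposition 3.3 to $\xi+\epsilon/2$ with margin $\epsilon/2$. Only the first alternative is possible, so $\xi+\epsilon\in\mathcal C$.

Harris's inequality applies to increasing events of $\xi$: condition on the white noise masses of small dyadic cubes and pass to the limit. It gives $\mathbb P(\xi+\epsilon\in\mathcal C)\ge q^{|\Gamma|}$. The two bounds prove the claim. ∎

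### B.3 A variance inequality

Let $f$ be a $\{0,1\}$-valued function of finitely many independent variables $x_z$. Put $L_z=\mathrm{Id}-\mathbb E_{x_z}$ and $I_z=\|L_zf\|_2^2$. A set $J$ is *pivotal* if $f$ has positive conditional variance given the variables outside $J$. The next lemma uses the method of [15]. We include a proof of the form we need.

**Lemma B.3.** *If every set of size at most $k$ is pivotal with probability at most $\varpi$, then*

$$
\operatorname{Var}f\le\big(k^{-1}+C^k\varpi^{1/4}\big)\sum_zI_z .
$$

*Proof.* Write $f=\sum_Jf_J$ for the Efron–Stein decomposition. Put $L_J=\prod_{z\in J}L_z$ and $\mathsf Tf=\sum_J3^{-|J|}f_J$. For a fixed vector $v$ and a centered random vector $X$ in a Hilbert space, expansion gives

$$
\mathbb E|v+X/3|^4\le(|v|^2+\mathbb E|X|^2)^2+\mathbb E|X|^4 .
$$

Apply this in one variable and induct on the number of variables, treating the first term as Hilbert-valued. This gives

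$$
\|\mathsf TF\|_4^4\le\sum_J\mathbb E\Big[\big(\mathbb E[(L_JF)^2\mid x_J]\big)^2\Big].
$$

Take $F=\sum_{J\ni z,\,|J|\le k}f_J$. Only sets with $|J\cup\{z\}|\le k$ contribute. For these, orthogonality given $x_J$ yields

$$
\mathbb E[(L_JF)^2\mid x_J]\le\mathbb E[(L_{J\cup\{z\}}f)^2\mid x_J]\le4^k\varpi .
$$

Also $\sum_J\|L_JF\|_2^2\le2^kI_z$, so $\|\mathsf TF\|_4^4\le8^k\varpi I_z$. Since $|L_zf|\le1$ and $\mathbb E|L_zf|=2I_z$, Hölder's inequality gives

$$
3^{-k}\|F\|_2^2\le\langle L_zf,\mathsf TF\rangle\le(2I_z)^{3/4}(8^k\varpi I_z)^{1/4}.
$$

Summing over $z$ bounds $\sum_{0<|J|\le k}\|f_J\|_2^2$. Larger sets contribute at most $k^{-1}\sum_zI_z$. ∎

### B.4 Proof of Theorem 3.5

Let $\ell$ be large, and put $\mathsf L=\log\ell$. Choose

$$
\delta=\mathsf L^{-0.55},\quad\eta=\mathsf L^{-5},\quad\rho_1=\mathsf L^{7},\quad k=\lfloor\mathsf L^{0.9}\rfloor,\quad N=\mathsf L^{0.95}.
$$

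By the theorems of Kolmogorov and Fernique, $\|\xi\|_{C^{1/3}}\le H:=C\sqrt{\mathsf L}$ with probability at least $1-1/\ell$. In this case we call $\xi$ *regular*.

*Step 1: an event decided by the early history.* Choose a countable dense subset $\mathcal D$ of the open set $\{\phi\in\mathcal C:\|\phi\|_\infty<H+1\}$, invariant under integer translations. Set $f(\phi)=1$ if

$$
E[\phi_0]\cap\{\rho\le\rho_1\}\subseteq E[\phi]\quad\text{for some }\phi_0\in\mathcal D,
$$

and $f(\phi)=0$ otherwise. This function is Borel, increasing, and invariant under integer translations. It equals one on the open set above, so Proposition 3.4 gives

$$
\mathbb Ef(\xi+\delta)\ge c_\nu/2 . \tag{12}
$$

Suppose $\xi$ is regular and $f(\xi+2\delta)=1$, with witness $\phi_0$. Lemma B.1 applies to $\xi+2\delta$. Lemma B.2 with $A=\mathsf L$ then shows that $E[\phi_0]$ and $G[\xi+7\delta]$ are disjoint. Since $E[\phi_0]$ eventually fills the torus,

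$$
\xi\text{ regular and }f(\xi+2\delta)=1\quad\Longrightarrow\quad\xi+7\delta\in\mathcal C . \tag{13}
$$

*Step 2: a moderate perturbation dominates an extreme one.* Let $R=\lceil3\log\rho_1\rceil$ and let $P\subseteq\mathbb T$ be closed. Suppose that

$$
\phi'\ge\phi\ \text{ off }P,\qquad\phi'\ge\phi+1\ \text{ on }(P+B)\setminus P,\qquad\phi'\ge4\ \text{ on }P+RB .
$$

We claim that $f(\phi')\ge f(\phi)$, whatever the values of $\phi$ on $P$.

Write $\zeta'=\zeta[\phi']$, and recall that $|\partial_\rho\zeta'|\le1$. Suppose $\zeta'\ge2+\rho/2$ on $P+jB$ at a time $\rho\ge1$. Then $\zeta'\ge2$ there until time $3\rho/2$. Over this interval, $\partial_\rho\zeta'\ge1/2$ on $P+(j-1)B$, so the first bound propagates to that set. Starting from $\rho=1$ and $j=R$, we obtain $\zeta'\ge2$ on $P$ up to time $\rho_1$.

Off $P$, the contribution of $P$ to $\zeta'-\zeta[\phi]$ is at least $-\int_0^\infty(1-\tanh2\rho)\,d\rho>-1$. It vanishes outside $P+B$. The initial margin absorbs this loss, and Gronwall's inequality gives $\zeta'\ge\zeta[\phi]$ off $P$ up to time $\rho_1$. Thus $E[\phi]\cap\{\rho\le\rho_1\}\subseteq E[\phi']$, which proves the claim. With all signs reversed, the same argument gives $f(\phi')\le f(\phi)$.

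*Step 3: small sets are rarely pivotal.* Partition $\mathbb T$ into unit cubes $Q_z$, and let $x_z$ be the white noise on $Q_z$. Then $\xi=\sum_z\xi^z$, where $\xi^z$ depends on $x_z$ and is supported in $\overline{Q_z}+B$. The integers $m_z=\lceil\|\xi^z\|_\infty\rceil$ are independent and have Gaussian tails. Put

$$
b_z=K\mathbf 1_{Q_z+[-2,2]^\nu}.
$$

Then $b_z=1$ on $\overline{Q_z}+B$, and $\sum_zb_z=5^\nu$.

Fix $\beta\in[0,1]$ and a set $J$ of at most $k$ cubes. Let $P=\bigcup_{z\in J}(\overline{Q_z}+B)$. Let $J'$ consist of the $z$ for which $\overline{Q_z}+B$ meets $P+RB$, so that $|J'|\le\mathsf L^{0.92}$. Define

$$
b=\sum_{z\in J'}(m_z+5)\,b_z .
$$

By Step 2, after any change of the variables in $J$, the value of $f(\xi+\beta)$ lies between the original values $f(\xi+\beta-b)$ and $f(\xi+\beta+b)$.

Except with probability $e^{-cN}$, we have $\sum_{z\in J'}m_z^2\le N$. In that case $b$ belongs to a deterministic list of at most $e^N$ functions. Each is produced by a shift of the white noise with squared $L^2$ norm at most $CN$, supported on a set $J''$ of at most $\mathsf L$ cubes.

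The set $J''$ has at least $\ell^\nu/\mathsf L^2$ pairwise disjoint translates. By translation invariance and orthogonality,

$$
\operatorname{Var}\mathbb E[f(\xi+\beta)\mid x_{J''}]\le\mathsf L^2\ell^{-\nu}.
$$

For each $b$ in the list, the Cameron–Martin formula and Cauchy–Schwarz therefore give

$$
|\mathbb Ef(\xi+\beta\pm b)-\mathbb Ef(\xi+\beta)|\le e^{CN}\mathsf L\,\ell^{-\nu/2}.
$$

Sum over the list and use $N=o(\mathsf L)$. We conclude that $J$ is pivotal for $f(\xi+\beta)$ with probability at most $e^{-cN}$.

*Step 4: a sharp threshold.* Put $\Psi(\beta)=\mathbb Ef(\xi+\beta)$. By the Cameron–Martin formula, $\Psi$ is smooth and

$$
5^\nu\Psi'(\beta)=\sum_z\frac{d}{d\epsilon}\Big|_{\epsilon=0}\mathbb Ef(\xi+\beta+\epsilon b_z).
$$

A shift of $x_z$ with $L^2$ norm $\epsilon$ changes $\xi$ by at most $\epsilon b_z$ pointwise. Since $f$ is increasing, Gaussian isoperimetry in $x_z$ bounds the $z$-th summand below by $cI_z$. Lemma B.3 and Step 3, with $k=o(N)$, now give

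$$
\Psi'\ge ck\,\Psi(1-\Psi).
$$

Integrating from (12) yields $1-\Psi(2\delta)\le Ce^{-ck\delta}$. By (13), $\xi$ is regular and $\xi+7\delta\in\mathcal C$, except with probability at most

$$
Ce^{-c\mathsf L^{0.35}}+1/\ell\le\exp(-\mathsf L^{1/3}).
$$

*Step 5: the weights supply the shift.* Let $\xi$ be regular. Put $\zeta=\zeta[\xi+7\delta]$ and $\rho_*=\min(h,1)/(4H+8)$. For $\rho\le\rho_*$, both $|\rho\zeta|$ and $|\rho\zeta^h|$ are at most $h/4$. Therefore

$$
(\zeta^h-\zeta)(\rho_*)\ge\rho_*\big(\tanh\tfrac{3h}4-\tanh\tfrac h4\big)-7\delta\ge0,
$$

because $\delta=o(\mathsf L^{-1/2})$. Comparison gives $\zeta^h\ge\zeta$ at all later times. On the event of Step 4, $\zeta^h$ thus becomes positive everywhere. It then increases, so $\tanh u\to1$ uniformly and consensus occurs. ∎

## Appendix C. Proof of Theorem 3.6

In this appendix, put $\theta=\rho^2=e^\tau$, $q=(1-\tanh u)/2$ and $\bar q=(1-a)/2$. Then

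$$
\partial_\tau\bar q=q-\bar q,\qquad u=h+\Xi+\theta(1-2K\bar q).
$$

Choose $R_0=R_0(\nu)$ large. Let $R_{k+1}=R_k^3$, $\tau_k=R_k^{5/6}$ and $\epsilon_k=e^{-\tau_k/3}$.

Call a region *$k$-quiet* if $\Xi\ge-\theta^{2/3}$ there for all $\tau\ge\tau_k$. A unit cube fails to be $k$-quiet with probability at most $C\exp(-ce^{\tau_k/3})$. In a $k$-quiet region, for $\tau\ge\tau_k$,

$$
K\bar q\le\tfrac12-\epsilon_k\quad\Longrightarrow\quad q\le\epsilon_k . \tag{14}
$$

If $\bar q\le1/8$ on a set, then $\bar q\le1/4$ there for a further time $1/8$. By (14), the bound $1/8$ is maintained over this time at points whose windows lie in the set. Iteration gives the following property in a $k$-quiet region.

> **Finite speed.** If $\bar q(\cdot,\tau_k)\le1/8$ within distance $8t+1$ of $x$, then $q(x,\cdot)\le\epsilon_k$ on $[\tau_k,\tau_k+t]$.

*Step 1: good cubes.* A unit cube is *$0$-good* if $\Xi\ge-h/2$ on it for $\theta\le e^{\tau_0}$. It is *$(k+1)$-good* if the ball of radius $R_{k+1}/2$ around it is $k$-quiet, and the cubes in that ball that are not $k$-good can be covered by six balls of radius $4R_k$. We use only scales with $R_k\le\ell/2$.

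Being $k$-good depends only on $\Xi$ within distance $R_k$, and $\Xi$ has range of dependence $2$. If no cover by six balls exists, there are seven bad cubes at mutual distance more than $3R_k$. So the probability $P_k$ of not being $k$-good satisfies

$$
P_{k+1}\le(CR_k^{3\nu}P_k)^7+CR_k^{3\nu}\exp(-ce^{\tau_k/3}).
$$

For $h\ge h_*(\nu)$ we have $P_0\le R_0^{-6\nu}$. Induction gives $P_k\le R_k^{-6\nu}$.

*Step 2: on a $k$-good cube, $\bar q(\cdot,\tau_k)\le1/8$.* For $k=0$, this holds once $h_*\ge2e^{\tau_0}+4$. Suppose it holds for $k$. Consider a $(k+1)$-good cube, and write $R=R_k$ and $\epsilon=\epsilon_k$.

Choose a sphere around the cube, with radius between $R^3/8$ and $R^3/4$, at distance at least $10R^{5/2}$ from the six balls. By finite speed, $q\le\epsilon$ within distance $2$ of this sphere until time $\tau_{k+1}=R^{5/2}$. We may therefore work inside it.

At time $\tau_k+R$, finite speed gives $\bar q\le2\epsilon$ outside six balls of radius $13R$. Merge nearby balls into enclosing balls until their mutual distances exceed $2$. Their radii remain at most $CR$. Now let each radius decrease at speed $v=c_1/R$, where $c_1$ is small, allowing the radii to become negative. We claim that $q\le\epsilon$ outside these shrinking balls.

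Consider a ball with center $x_0$ and current radius $\varrho$. As long as the claim holds, points $y$ of the initial ball satisfy

$$
\bar q(y)\le2\epsilon+\exp\big(-(|y-x_0|-\varrho)_+/v\big).
$$

Outside all the initial balls, $\bar q\le2\epsilon$. A window meets at most one initial ball. Suppose the window of $x$ meets this one and $|x-x_0|\ge\varrho$. Let $e$ be a unit vector along $x-x_0$, and let $U^\perp$ be the part of $U$ orthogonal to $e$. Then

$$
|x+U-x_0|-\varrho\ge U\cdot e+c|U^\perp|^2/R .
$$

The right side has a bounded density. Because $\nu\ge2$, it is nonpositive with probability at most $\frac12-c/R$. Hence

$$
K\bar q(x)\le2\epsilon+\tfrac12-c/R+Cv\le\tfrac12-2\epsilon .
$$

By continuity and (14), the claim persists. The balls disappear within time $CR^2$, so $\bar q\le1/8$ on the cube at time $\tau_{k+1}$.

*Step 3: conclusion.* We may assume $\ell\ge2R_0$. Take the largest $k$ with $R_k\le\ell/2$, so that $\ell\le2R_k^3$. Except with probability $C\ell^{-\nu}$, every cube is $k$-good and the whole torus is $k$-quiet. Then $\bar q\le1/8$ everywhere at all times after $\tau_k$. Thus $u\ge\frac34\theta-\theta^{2/3}$, and consensus occurs. ∎

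## References

[1] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole, *Score-based generative modeling through stochastic differential equations*, ICLR, 2021.

[2] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang, *Sampling is as easy as learning the score*, ICLR, 2023.

[3] A. Dennehy, R. Muthukumar, R. Willett and N. Chandramoorthy, *Diffusion models recover accurate mixture weights despite score function insensitivity*, arXiv:2607.15485.

[4] G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. T. Tong, *Localized diffusion models*, arXiv:2505.04417.

[5] M. Kamb and S. Ganguli, *An analytic theory of creativity in convolutional diffusion models*, arXiv:2412.20292.

[6] L. Ambrogioni, *How out-of-equilibrium phase transitions can seed pattern formation in trained diffusion models*, arXiv:2603.20092.

[7] N. Neogi and N. Iqbal, *Information spreading in diffusion models from effective field theory*, arXiv:2608.14308.

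[8] F. Hu, G. Liu, Y. F. Zhang and X. Gao, *Local diffusion models and phases of data distributions*, arXiv:2508.06614.

[9] G. Liu, M. Okyay, Y. F. Zhang, F. Hu, R. Nandkishore and X. Gao, *Breakdown of local denoising as semantic speciation*, arXiv:2609.38176.

[10] W. Xi, *When do local score models extrapolate across size? A diagnostic theory and benchmark*, arXiv:2606.09705.

[11] B. Merriman, J. K. Bence and S. J. Osher, *Motion of multiple junctions: a level set approach*, J. Comput. Phys. 112 (1994).

[12] L. R. Fontes, R. H. Schonmann and V. Sidoravicius, *Stretched exponential fixation in stochastic Ising models at zero temperature*, Comm. Math. Phys. 228 (2002).

[13] R. Morris, *Zero-temperature Glauber dynamics on $\mathbb Z^d$*, Probab. Theory Related Fields 149 (2011).

[14] N. Keller, E. Mossel and A. Sen, *Geometric influences*, Ann. Probab. 40 (2012).

[15] P. Keevash, N. Lifshitz, E. Long and D. Minzer, *Hypercontractivity for global functions and sharp thresholds*, J. Amer. Math. Soc. 37 (2024).

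[16] M. Aizenman and G. Grimmett, *Strict monotonicity for critical points in percolation and ferromagnetic models*, J. Stat. Phys. 63 (1991).
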